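# OPTIMAL LATENCY FOR CHANGE LOCALIZATION IN DYNAMIC GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian graphical model on $p$ vertices changes at $m$ known times, and each change moves every row of the precision matrix by at most $\Delta$ in $\ell_1$ norm. We ask how many samples must arrive before the new graph can be reported. When the pre-change model is known, we give a one-pass algorithm with latency $O(\kappa^{-2}(\sigma\Delta^2\log p+\log(pm/\delta)))$. Here $\kappa$ is the minimum edge strength, $\sigma$ bounds the variances, and $\delta$ is the failure probability. The previous guarantee was quartic in $\Delta/\kappa$ and cubic in the logarithm. We prove a matching lower bound in high dimension. When only the initial model is known, we find a phase transition: $\Delta$ must be replaced by $m\Delta$ if the changes are $p^{1-\epsilon}$ samples apart, while nothing is lost if they are $p^{1+\epsilon}$ samples apart. Neither sparsity nor a bounded condition number is assumed.

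**Index Terms**— change localization, Gaussian graphical models, minimax latency, greedy algorithms

## 1. INTRODUCTION

Gaussian graphical models describe which variables of a large system interact directly. When such a system changes, one wants to find the affected interactions quickly. The waiting time should depend on the size of the change, which is often small, and not on the complexity of the whole network.

Zahin, Li and Dasarathy [1] formalized this task as *change localization*. Their Theorem 5.1 states that the algorithm FOLk-DGM has latency

$$O\!\left(\frac{\Delta^4\sigma^2K_{\max}^2}{\kappa^4}\,L^3\right),\qquad L=\log\frac{pm}{\delta},\tag{1}$$

where $K_{\max}$ bounds the entries of the precision matrices. Their algorithm receives the true pre-change regression weights at every change. They ask whether the dependence on $\Delta$ can be lowered. Writing

$$\Lambda=\sigma\Delta^2,\qquad \Psi(\lambda)=\frac{\lambda\log p+L}{\kappa^2},$$

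we make three contributions.

1. **Lower Latency.** Our algorithm GRACE (Greedy Regression And Corrected Edges) has latency $O(\Psi(\Lambda))$. It reads each sample once, and uses $O(p^2)$ memory and $O(p^2)$ amortized operations per sample.

2. **Optimality.** Once $p$ exceeds a fixed polynomial in $\Lambda/\kappa$, every algorithm needs latency $\Omega(\Psi(\Lambda))$, whatever its running time. The rate is thus tight in $\Delta,\sigma,\kappa,p,m$ and $\delta$ simultaneously.

3. **The Cost of Not Knowing the Previous Model.** If only the initial model is known, undetectable changes can accumulate. The optimal latency is then $\Theta(\Psi(m^2\Lambda))$ for short segments and $\Theta(\Psi(\Lambda))$ for long ones. The transition occurs at segment length $p^{1+o(1)}$.

## 2. RELATED WORK

Guarantees for learning a single graph depend on the complexity of that graph. The multiplicative weights methods [2, 3] behind FOLk-DGM depend on the $\ell_1$ norms of entire rows. The method of [4] uses $O(d\kappa^{-2}\log p)$ samples and $p^{O(d)}$ time for degree $d$. Efficient alternatives assume walk-summability or attractivity [5], or sparsity and a bounded spectrum [6, 7]. Other work concerns two-sample differences [9, 10], detecting when a change occurs [11], or tracking a mean through unknown change points [12].

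The closest result we know outside [1] is the debiased Trans-CLIME estimator of Li, Cai and Li [8]. Its entrywise error contains a term $h\sqrt{\log p/n}$, where $h$ bounds the row and column $\ell_1$ norms of $K_{\rm new}\Sigma_{\rm old}-I$. This term has the same shape as ours. However, their theorem assumes bounded spectra and $n\gtrsim d^2\log p$, with $d$ the degree of the new graph. Our latency bound needs neither condition and allows complete graphs. We know of no earlier form of the third contribution.

Several of our tools are borrowed. The regression step is the relaxed greedy algorithm, analyzed by the Maurey–Jones–Barron argument [13]. The corrected edge statistic is due to Liu [14], and we evaluate it on fresh samples, as in debiased machine learning [15]. The lower bound $\kappa^{-2}\log p$ goes back to [16]. Hiding a precision entry behind a random sparse perturbation is the idea of Ren, Sun, Zhang and Zhou [7]. Our construction adds a dense background that keeps all edges strong, and a mechanism that hides the perturbation over many segments before amplifying it.

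## 3. NOTATION AND PRELIMINARIES

Let $p\ge3$. The change points $t_1<\dots<t_m$ are known, and we put $t_0=1$ and $t_{m+1}=\infty$. *Segment* $r$ consists of the times $t_r\le t<t_{r+1}$. Samples are independent, and those in segment $r$ have law $\mathcal N(0,\Sigma^{(r)})$. The precision matrices $K^{(r)}=(\Sigma^{(r)})^{-1}$ are fixed in advance. The graph $G^{(r)}$ is the off-diagonal support of $K^{(r)}$.

We drop the superscript when the segment is clear. The partial correlations are $\rho_{ij}=-K_{ij}/\sqrt{K_{ii}K_{jj}}$. We write $\|A\|_{1,\infty}$ for the largest row $\ell_1$ norm, $e_i$ for the standard basis vectors, and $\|z\|_\Sigma^2=z^\top\Sigma z$. For an $n\times p$ data matrix $\mathbf X$, let $\widehat\Sigma=\mathbf X^\top\mathbf X/n$ and $\|z\|_n^2=z^\top\widehat\Sigma z$.

**Assumption 3.1.** $\|K^{(r)}-K^{(r-1)}\|_{1,\infty}\le\Delta$ for $1\le r\le m$.

**Assumption 3.2.** $t_{r+1}-t_r\ge t_*$ for $1\le r\le m$.

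**Assumption 3.3.** In every segment, $\Sigma_{ii}\le\sigma$ and $1\le K_{ii}\le K_{\max}$ for all $i$, and $|\rho_{ij}|\ge\kappa$ on every edge, where $\kappa\in(0,1]$.

The condition $K_{ii}\ge1$ only fixes the unit in which $\Delta$ is measured. In other units, $\Lambda=\sigma\Delta^2/\min_{i,r}K^{(r)}_{ii}$.

**Problem Setup.** A procedure has *latency* $N$ if the following holds for every model sequence satisfying the assumptions. With probability at least $1-\delta$, for all $r\ge1$ it reports $G^{(r)}$ during segment $r$, after at most $N$ samples of that segment. An *informed* procedure receives $K^{(r-1)}$ at time $t_r$, which corresponds to the setting of [1]. An *uninformed* procedure receives only $K^{(0)}$. Both may use all past samples.

We use two standard facts [17, Corollary 5.35 and Proposition 5.34], valid for all $t\ge0$.

**(G1)** Let $\mathbf X$ have independent $\mathcal N(0,\Sigma)$ rows, and let $V$ be a fixed subspace of dimension at most $k$. With probability at least $1-2e^{-t^2/2}$, all $z\in V$ satisfy
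$$\big|\|z\|_n-\|z\|_\Sigma\big|\le n^{-1/2}(\sqrt k+t)\|z\|_\Sigma .$$

**(G2)** If $Z\sim\mathcal N(0,\Gamma)$, then $\|Z\|_2\le\sqrt{\operatorname{tr}\Gamma}+t\sqrt{\|\Gamma\|_{\rm op}}$ with probability at least $1-e^{-t^2/2}$.

## 4. THE CHANGE LOCALIZATION ALGORITHM

Put $v_i=1/K_{ii}$ and $w_i=e_i-v_iKe_i$. The *weight vector* $w_i$ has $i$-th coordinate zero, and

$$X_i=w_i^\top X+\eta_i,\tag{2}$$

where $\eta_i\sim\mathcal N(0,v_i)$ is independent of $(X_l)_{l\ne i}$.

**Key Idea of the GRACE Algorithm.** The analyses in [1, 3] read edges directly from estimated weights, and so ask for squared prediction error of order $\kappa^2$. If the regressions at both endpoints of a pair are combined, their first-order errors cancel. Squared prediction error of order $\kappa$ then suffices. Starting from the old weights, a greedy search reaches this accuracy in $O(\Lambda/\kappa)$ steps, each costing $O(\kappa^{-1}\log p)$ samples.

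---

**Algorithm 1** ESTIMATING THE GRAPH OF ONE SEGMENT

**Input:** $\kappa$; a stream of $2n$ samples; reference vectors $a_1,\dots,a_p$ with $(a_i)_i=0$.

1. From the first $n$ samples, accumulate $\widehat\Sigma$ and all $\widehat\Sigma a_i$. Set $s=\lceil10^{-5}\kappa n/\log p\rceil$.
2. For each $i$, set $f_0=0$. For $k=1,\dots,s$, let $f_k$ minimize $F(f)=\|e_i-f\|_n^2$ over $\bigcup_{l\ne i}\operatorname{span}(a_i,f_{k-1},e_l)$. Set $\widehat w_i=f_s$.
3. Over the next $n$ samples $x$, compute the averages $R_{ij}$ of $(x_i-\widehat w_i^\top x)(x_j-\widehat w_j^\top x)$.
4. For $i\ne j$, writing $\widehat w_{ij}=(\widehat w_i)_j$, set
$$\widehat\rho_{ij}=\frac{R_{ij}+R_{ii}\widehat w_{ji}+R_{jj}\widehat w_{ij}}{\sqrt{R_{ii}R_{jj}}}.$$

**Output:** the graph of all pairs with $|\widehat\rho_{ij}|\ge\kappa/2$.

---

**Algorithm 2** GRACE

At each $t_r$, run Algorithm 1 with references chosen by one of three rules.

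- **Informed rule:** $a_i=w_i^{(r-1)}$.
- **Anchored rule:** $a_i=w_i^{(0)}$.
- **Refitted rule:** $a_i=w_i^{(0)}$ if $r=1$. Otherwise, $a_i$ is the least squares fit of $X_i$ on $X_{S_i}$ over the first $t_*$ samples of segment $r-1$. Here $S_i$ is the neighborhood of $i$ reported in that segment if it has at most $\sqrt p$ elements, and $S_i=[p]\setminus\{i\}$ otherwise.

---

The last two rules give uninformed procedures.

## 5. THEORETICAL GUARANTEES

We begin with the upper bound.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$ and $2n\le t_*$. Suppose that GRACE uses*

*(a) the informed rule, with $n\ge C\Psi(\Lambda)$; or*

*(b) the anchored rule, with $n\ge C\Psi(m^2\Lambda)$; or*

*(c) the refitted rule, with $n\ge C\Psi(\Lambda)$ and*
$$t_*\ge C\,\frac{\sigma K_{\max}(K_{\max}+\Delta)}{\kappa}\,\min(p,d^2)\,L,\tag{3}$$
*where $d\ge1$ is any bound on the degrees of the graphs.*

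*Then, with probability at least $1-\delta$, $|\widehat\rho_{ij}-\rho_{ij}|\le\kappa/3$ for all pairs in all segments $r\ge1$. In particular, GRACE has latency $2n$.*

*Proof.* Call the references *$\lambda$-close* to a model if for each $i$ there are $c\in\mathbb R$ and $y\in\mathbb R^p$, with $y_i=0$, such that

$$\Big(\sum_l\sqrt{\Sigma_{ll}}\,|y_l|\Big)^2\le\lambda v_i,\qquad \|w_i-ca_i-y\|_\Sigma^2\le\frac{\kappa v_i}{2500}.\tag{4}$$

Steps 1–3 prove the following claim, and Steps 4–5 apply it.

**Claim.** *For fixed $\lambda$-close references and $n\ge C_0\kappa^{-2}(\lambda\log p+\log(p/\delta'))$, with $C_0$ an absolute constant, Algorithm 1 satisfies $\max_{i\ne j}|\widehat\rho_{ij}-\rho_{ij}|\le\kappa/3$ with probability at least $1-\delta'$.*

Put $\zeta=\kappa/30$.

*Step 1: optimization error.* Fix $i$. Let $h=ca_i+y$ and $D=\sum_l|y_l|\,\|e_l\|_n$. Define a random vector $Z$ that equals $ca_i+D\operatorname{sign}(y_l)e_l/\|e_l\|_n$ with probability $|y_l|\,\|e_l\|_n/D$. If $D=0$, take $Z=h$. Then $\mathbb EZ=h$ and $\mathbb E\|Z-h\|_n^2\le D^2$.

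For $\alpha\in[0,1]$, every value of $(1-\alpha)f_{k-1}+\alpha Z$ is a candidate at step $k$. Averaging over $Z$ and using the convexity of $F$ gives

$$F(f_k)-F(h)\le(1-\alpha)\big(F(f_{k-1})-F(h)\big)+\alpha^2D^2.$$

Take $\alpha=2/(k+1)$, which equals $1$ at $k=1$. Since $\frac{k-1}{k}+\frac1{k+1}\le1$, induction yields

$$F(f_k)\le F(h)+\frac{4D^2}{k+1}.\tag{5}$$

*Step 2: prediction error.* Consider the subspace $\operatorname{span}(h-w_i)$ and all subspaces $\operatorname{span}(w_i,a_i,e_{l_1},\dots,e_{l_s})$ with $l_1,\dots,l_s\ne i$. There are at most $p^s$ of them, each has dimension at most $s+2$, and one contains $f_s-w_i$.

All their vectors vanish at coordinate $i$. By (2), for each such subspace $V$, the space $\mathbf XV$ is independent of $\mathbf X(e_i-w_i)\sim\mathcal N(0,v_iI_n)$. Set

$$t^2=2s\log p+2\log(6p/\delta'),\qquad\gamma=(\sqrt{s+2}+t)/\sqrt n.$$

For large $C_0$, the choice of $s$ gives

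$$\gamma^2\le10^{-4}\kappa+\frac{14\log(6p/\delta')}{n}\le\frac{\zeta}{144},\qquad\frac\lambda s\le\frac\zeta{324}.\tag{6}$$

Apply (G1) to $V$, and (G2) to the projection of $\mathbf X(e_i-w_i)$ onto $\mathbf XV$. Outside an event of probability $3p^{s+1}e^{-t^2/2}=\delta'/2$, for all $i$, all these $V$ and all $z\in V$,

$$\tfrac12\|z\|_\Sigma\le\|z\|_n\le\tfrac32\|z\|_\Sigma,\qquad|(e_i-w_i)^\top\widehat\Sigma z|\le\gamma\sqrt{v_i}\,\|z\|_n.\tag{7}$$

Each $e_l$ with $l\ne i$ lies in one of the subspaces, so $D\le\frac32\sqrt{\lambda v_i}$. Insert the identity

$$F(f)-F(w_i)=\|f-w_i\|_n^2-2(e_i-w_i)^\top\widehat\Sigma(f-w_i)$$

into (5), use (7), and complete the squares:

$$\big(\|f_s-w_i\|_n-\gamma\sqrt{v_i}\big)^2\le\big(\|h-w_i\|_n+\gamma\sqrt{v_i}\big)^2+4D^2/s.$$

Let $z_i=\widehat w_i-w_i$. Taking square roots and using (4), (6) and (7), we obtain

$$\|z_i\|_\Sigma\le\sqrt{v_i}\left(\frac{3\sqrt\kappa}{50}+4\gamma+6\sqrt{\lambda/s}\right)\le\sqrt{\zeta v_i}.\tag{8}$$

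*Step 3: cancellation.* Condition on the first $n$ samples, and assume (8). Let $u_i=e_i-\widehat w_i=v_iKe_i-z_i$ and $M_{ij}=u_i^\top\Sigma u_j$. Expanding,

$$M_{ij}=v_iv_jK_{ij}-v_i(z_j)_i-v_j(z_i)_j+z_i^\top\Sigma z_j.$$

Hence $M_{ii}=v_i+\|z_i\|_\Sigma^2$. For $i\ne j$ we have $(z_i)_j=\widehat w_{ij}+v_iK_{ij}$, and so

$$M_{ij}+v_i\widehat w_{ji}+v_j\widehat w_{ij}=\rho_{ij}\sqrt{v_iv_j}+z_i^\top\Sigma z_j.\tag{9}$$

Apply (G1) to the fresh samples and each $\operatorname{span}(u_i,u_j)$, with $t^2=2\log(4p^2/\delta')$. Put $\gamma'=(\sqrt2+t)/\sqrt n$, which is at most $\zeta/6$ for large $C_0$. With probability at least $1-\delta'/2$, for all $i,j$,

$$|R_{ij}-M_{ij}|\le3\gamma'\sqrt{M_{ii}M_{jj}}\le\zeta\sqrt{v_iv_j}.$$

In particular, $|R_{ii}-v_i|\le2\zeta v_i$. By Cauchy–Schwarz, $|(z_j)_i|=|(Ke_i)^\top\Sigma z_j|\le\sqrt{\zeta v_j/v_i}$. Also $|(w_j)_i|\le\sqrt{v_j/v_i}$. Therefore $|\widehat w_{ji}|\le(1+\sqrt\zeta)\sqrt{v_j/v_i}$.

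Divide the numerator and denominator of $\widehat\rho_{ij}$ by $\sqrt{v_iv_j}$. By (8) and (9), the numerator is then within $2\zeta+4\zeta(1+\sqrt\zeta)\le7\zeta$ of $\rho_{ij}$. The denominator is within $2\zeta$ of $1$. Thus

$$|\widehat\rho_{ij}-\rho_{ij}|\le\frac{9\zeta}{1-2\zeta}\le\frac\kappa3,$$

which proves the claim.

*Step 4: parts (a) and (b).* Let primes refer to segment $r-1$. Take

$$c=K'_{ii}/K_{ii},\qquad y=w_i-cw_i'.\tag{10}$$

Then $y_l=v_i(K'_{il}-K_{il})$ for $l\ne i$, so $\|y\|_1\le\Delta v_i$. Since $v_i\le1$, the references $a_i=w_i'$ are $\Lambda$-close. The same computation with $\|K^{(r)}-K^{(0)}\|_{1,\infty}\le m\Delta$ shows that the anchored references are $m^2\Lambda$-close. Apply the claim with $\delta'=\delta/m$.

*Step 5: part (c).* Define *ideal* references by applying the refitted rule to the true neighborhoods in $G^{(r-1)}$. They are independent of segment $r$. Fix $r\ge2$ and $i$, and write $S=S_i$. Then $|S|\le\min(p,d^2)$.

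Since $S$ contains the support of $w_i'$, we have $a_i=w_i'+\xi$ with $\xi$ supported on $S$. Given the design $\mathbf X_S$ from segment $r-1$,
$$\xi_S\sim\mathcal N\big(0,v_i'(\mathbf X_S^\top\mathbf X_S)^{-1}\big).$$

Take $t^2=2\log(6pm/\delta)$. By (3), (G1) and (G2), with probability at least $1-\delta/(2pm)$ we have both $\mathbf X_S^\top\mathbf X_S\succeq\frac{t_*}4\Sigma'_{SS}$ and

$$\|\xi\|_\Sigma^2\le\frac{4(1+t)^2v_i'Q}{t_*},\qquad Q=\operatorname{tr}\big(\Sigma_{SS}(\Sigma'_{SS})^{-1}\big).$$

Pad $(\Sigma'_{SS})^{-1}$ with zeros to a $p\times p$ matrix $A$. Since $(\Sigma')^{1/2}A(\Sigma')^{1/2}$ is an orthogonal projection, $A\preceq K'$. This gives two bounds:

$$Q\le\operatorname{tr}(\Sigma_{SS}K'_{SS})\le|S|^2\sigma K_{\max},$$
$$Q\le\operatorname{tr}(\Sigma K')=p+\operatorname{tr}\big(\Sigma(K'-K)\big)\le p(1+\sigma\Delta).$$

Use the first if $|S|\le\sqrt p$. Otherwise $d^2>p$, and we use the second. As $\sigma K_{\max}\ge1$, both cases give $Q\le\sigma(K_{\max}+\Delta)\min(p,d^2)$.

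With $c,y$ as in (10), we have $w_i-ca_i-y=-c\xi$ and $c^2v_i'\le K_{\max}v_i$. So (3) implies (4) with $\lambda=\Lambda$.

Now apply the claim with $\delta'=\delta/(2m)$. With probability at least $1-\delta$, Algorithm 1 succeeds on every segment when given the ideal references. On this event, induction on $r$ shows that the actual references equal the ideal ones. ∎

**Remark 5.2 (Cost).** Steps 1 and 3 of Algorithm 1 take $O(p^2)$ operations per sample. A greedy step solves $p-1$ least squares problems in three variables. It takes $O(p)$ operations if $\widehat\Sigma f_k$ is updated along with $f_k$. Since $s\le n$, one change costs $O(np^2)$ operations and $O(p^2)$ memory. Refitting costs $O(t_*p^2)$ under (3), because all regressions with $S_i=[p]\setminus\{i\}$ come from a single matrix inversion.

**Remark 5.3 (Changes measured on the weights).** Although [1] states Assumption 3.1, its algorithm uses $\Delta$ as a bound on $\|w_i^{(r)}-w_i^{(r-1)}\|_1$. Under that reading, take $c=1$ in (10). Parts (a) and (b) then hold in any units, with $\Lambda$ replaced by $\Lambda_w=\sigma K_{\max}\Delta^2$. So (1), which equals $\Lambda_w^2\kappa^{-4}L^3$, becomes $\kappa^{-2}(\Lambda_w\log p+L)$.

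We next show that the rates in Theorem 5.1 cannot be improved.

**Theorem 5.4.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\kappa\le1/16$, $\Delta\ge16\kappa$, $\sigma\ge3$, $K_{\max}\ge4$ and $\delta\le1/4$.*

*(a) If $p\ge C_1(1+\Lambda/\kappa)^3$, every informed procedure with latency $N$ has $N\ge c_1\Psi(\Lambda)$.*

*(b) If $\bar p:=p/(t_m-t_1+1)\ge C_1(1+m^2\Lambda/\kappa)^3$, every uninformed procedure with latency $N$ has*
$$N\ge c_1\,\frac{m^2\Lambda\log\bar p+L}{\kappa^2}.$$

The condition on $\Delta$ is mild, since no edge can appear or disappear unless $\Delta\ge\kappa$.

*Proof.* Both constructions below leave two vertices unused. Joining them by an edge of weight $\kappa$ in the odd segments, under every hypothesis, makes the graph change at every $t_r$. This affects none of the calculations.

*Step 1: the term $L/\kappa^2$.* Fix $J_0=\lfloor(p-2)/2\rfloor$ disjoint pairs of vertices, and let $K^{(0)}=I$. Independently for each $r$, choose one pair $\{i,j\}$ uniformly and set $K^{(r)}=I+\kappa(e_ie_j^\top+e_je_i^\top)$.

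Let $\pi$ be the least error probability for guessing the pair from $N$ samples. The past is independent of the current pair, even for an informed procedure. Hence $1-\delta\le(1-\pi)^m$, and so $\pi\le4\delta/(3m)\le1/3$.

Let $\mathbb P$ be the joint law of the pair and the $N$ samples. Let $\mathbb Q$ be the law under which the samples are instead $\mathcal N(0,I)$, independently of the pair. The best guess is correct with probability $1-\pi$ under $\mathbb P$ and $1/J_0$ under $\mathbb Q$.

For any event $E$, data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$. Apply this to the event of a correct guess, and with the laws exchanged to its complement:

$$\frac{N\kappa^2}{1-\kappa^2}=\mathrm{KL}(\mathbb P\|\mathbb Q)+\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\frac23\log J_0+\frac12\log\frac{3m}{4\delta}-2\log2.$$

For large $C_1$ the right side is at least $L/2$. Thus $N\ge L/(4\kappa^2)$.

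*Step 2: a hidden edge.* Take $r=1$ for (a) and $r=m$ for (b). In both cases, the only matrix the procedure has received when it reports $G^{(r)}$ is $K^{(0)}$. Put

$$T=t_r-t_1,\qquad p'=\frac p{T+1},\qquad k=\Big\lfloor\frac{r^2\Lambda}{96\kappa}\Big\rfloor.$$

It remains to prove $N=\Omega(r^2\Lambda\kappa^{-2}\log p')$. If $k=0$, then $r^2\Lambda<6$ and Step 1 suffices. So assume $k\ge1$.

Let $B=20T+2$ and $J=\lfloor(p-4)/(kB)\rfloor$. For large $C_1$ we have $p'\ge(100k)^3$, and hence

$$J\ge\frac{p'}{100k}\ge(p')^{2/3}\ge(100k)^2.\tag{11}$$

Among the vertices other than $1$ and $2$, choose $kJ$ disjoint blocks of size $B$, arranged in $k$ groups of $J$ blocks. Define the following objects.

- $\phi_l$ is the indicator vector of block $l$ divided by $\sqrt B$, and $P=\sum_l\phi_l\phi_l^\top$.
- $u=(e_1+e_2)/\sqrt2$.
- $g$ has $g_1=1$, $g_2=-1$, equally many entries $+1$ and $-1$ filling each block, and zeros elsewhere.

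The vectors $u$, $g$ and $\phi_l$ are mutually orthogonal. For $b$ in the range of $P$, let

$$K(\tau,b,\vartheta)=I+gg^\top-(1-\tau)P+(2+\vartheta)uu^\top-ub^\top-bu^\top.$$

Set $\theta=8\kappa\le\frac12$, $\tau_1=3/(\sigma B)\le\frac1B$, and $\tau_0=\tau_1+\theta\le1$. For a set $S$ containing one block from each group, put $b_S=\sqrt{\theta\tau_1/k}\,\sum_{l\in S}\phi_l$. Then

$$\|b_S\|_2^2=\theta\tau_1,\qquad\|b_S\|_1=\sqrt{3k\theta/\sigma}\le r\Delta/2.\tag{12}$$

We compare the following sequences, which share the same $K^{(0)}$.

| | $K^{(q)}$ for $q<r$ | $K^{(q)}$ for $q\ge r$ |
|---|---|---|
| Null | $K(\tau_0,0,0)$ | $K(\tau_1,0,0)$ |
| Alternative $S$ | $K(\tau_0,\frac qr b_S,0)$ | $K(\tau_1,b_S,\theta)$ |

The perturbation builds up while the block averages have small variance. The $r$-th change then increases that variance.

*Step 3: the sequences satisfy the assumptions.* On the orthogonal complement of $\operatorname{span}(u,\phi_1,\dots,\phi_{kJ})$, every matrix acts as $I+gg^\top\succeq I$. That component of $X$ is independent of the rest and has the same law under all hypotheses.

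For the remaining components $U=u^\top X$ and $W=PX$, completing the square in the density gives

$$U\sim\mathcal N\Big(0,\frac1{3+\vartheta-\|b\|_2^2/\tau}\Big),\qquad W\mid U\sim\mathcal N\Big(\frac{Ub}\tau,\frac P\tau\Big).\tag{13}$$

In all cases $\|b\|_2^2/\tau\le\theta$. So the matrices are positive definite and $\operatorname{Var}U\le1/2$. Since $b_i^2\le\|b\|_2^2/B$, we get $\operatorname{Var}W_i\le(1+\theta/2)/(\tau B)\le2\sigma/3$. Hence $\Sigma_{ii}\le1+2\sigma/3\le\sigma$ for all $i$.

The diagonal entries of $K(\tau,b,\vartheta)$ lie in $[1,4]$, and $K_{12}=\vartheta/2$. Every other off-diagonal entry between vertices in the support of $g$ is within $1/2$ of $\pm1$. The remaining off-diagonal entries vanish. All edges therefore have strength at least $\kappa$. Moreover, $\{1,2\}$ is an edge of $G^{(r)}$ under every alternative, but not under the null.

By (12), each increment $b_S/r$ changes any row by at most $\Delta/2$ in $\ell_1$ norm. The $r$-th change also adds $-\theta P$ or $\theta(uu^\top-P)$, whose rows have $\ell_1$ norm at most $\theta\le\Delta/2$. So Assumption 3.1 holds.

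*Step 4: the earlier segments reveal little.* Samples before $t_1$ have the same law under all hypotheses. For each of the $T$ samples in segments $1,\dots,r-1$, the Kullback–Leibler divergence $\mathrm{KL}(\text{null}\,\|\,\text{alternative }S)$ equals

$$-\frac12\log\Big(1-\frac{\|b\|_2^2}{3\tau_0}\Big)\le\frac{\theta\tau_1}{3\tau_0}\le\frac1{3B},$$

where $b$ is the current multiple of $b_S$. The trace term of the Gaussian divergence vanishes because $U$ and $W$ are independent under the null.

The total divergence is at most $1/60$. By Pinsker's inequality, replacing the law of these samples by their null law moves each alternative by less than $0.1$ in total variation.

*Step 5: segment $r$ reveals little.* By (12) and (13), in segment $r$ we have $U\sim\mathcal N(0,1/3)$ under all hypotheses. The likelihood ratio of one sample is therefore $\ell_S=\exp(Ub_S^\top W-\theta U^2/2)$. With $H=|S\cap S'|$, integrating first over $W$ and then over $U$ under the null gives

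$$\mathbb E_0[\ell_S\ell_{S'}]=\mathbb E_0\,e^{U^2\theta H/k}=\Big(1-\frac{2\theta H}{3k}\Big)^{-1/2}\le e^{\theta H/k}.$$

For independent uniform $S$ and $S'$, $H$ is binomial with parameters $k$ and $1/J$. So the $\chi^2$ divergence of the uniform mixture of alternatives from the null, on $N$ samples, satisfies

$$1+\chi^2\le\mathbb E\,e^{N\theta H/k}\le\exp\big(ke^{N\theta/k}/J\big).$$

Suppose that $N\le k\log J/(2\theta)$. By (11), $1+\chi^2\le\exp(k/\sqrt J)\le e^{0.01}$. The total variation distance is then at most $\frac12\sqrt{\chi^2}<0.1$.

Together with Step 4, the laws of all data available to the procedure differ by less than $0.2$ between the null and the mixture. But the procedure reports the edge $\{1,2\}$ with probability at most $1/4$ under the null and at least $3/4$ under the mixture. This is a contradiction. Hence, by (11) and $k\ge r^2\Lambda/(192\kappa)$,

$$N>\frac{k\log J}{16\kappa}\ge\frac{r^2\Lambda\log p'}{4608\,\kappa^2}.$$

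Averaging this bound with that of Step 1 proves both parts. ∎

**Corollary 5.5.** *Let the parameters satisfy the standing conditions of Theorem 5.4. Let $p\to\infty$ with $m,\Delta,\sigma,K_{\max},1/\kappa$ and $\log(1/\delta)$ all at most $p^{o(1)}$. Suppose consecutive changes are $\lceil p^\alpha\rceil$ samples apart, for a fixed $\alpha>0$. Then the optimal informed latency is $\Theta(\Psi(\Lambda))$, and the optimal uninformed latency is*

$$\Theta_\alpha\!\left(\frac{m^2\sigma\Delta^2\log p+L}{\kappa^2}\right)\ \text{ if }\alpha<1,\qquad\Theta\!\left(\frac{\sigma\Delta^2\log p+L}{\kappa^2}\right)\ \text{ if }\alpha>1.$$

*Proof.* All these latencies are $p^{o(1)}$, so $2n\le t_*$ for large $p$. The informed case follows from Theorems 5.1(a) and 5.4(a). If $\alpha<1$, then $\bar p\ge p^{1-\alpha-o(1)}$, and Theorems 5.1(b) and 5.4(b) match. If $\alpha>1$, then (3) holds with $d=p$. Theorem 5.1(c) then matches Theorem 5.4(a), which also applies to uninformed procedures. ∎

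**Remark 5.6.** The lower bounds also limit the range in which (1) can hold. For $\Delta=16\kappa$ and constant $\sigma,K_{\max}$, expression (1) is $O(L^3)$, while $\Omega(L/\kappa^2)$ samples are necessary. So (1) needs a lower bound on $\Delta$, like the one that [3] places on its $\ell_1$ parameter. Also, accurate pre-change weights cannot always be learned from past data. With $m=\lceil\log^2p\rceil$, $\alpha=1/2$ and the other parameters constant, uninformed procedures need latency $\Omega(\log^5p)$, while (1) is $O(\log^3p)$.

## 6. CONCLUSION

We determined the optimal latency of change localization in high dimension and attained it with a one-pass algorithm. The latency is quadratic in $\Delta/\kappa$ and carries a single logarithm. If only the initial model is known, the cost of the change grows by a factor $m^2$ for short segments. This factor disappears once the segment length exceeds $\min(p,d^2)$ by the factor in (3).

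The results are theoretical, and we have not optimized the constants. The lower bounds on the $\Delta$-dependent term use dense graphs and polynomially large $p$. The exact latency in low dimension, and for sparse graphs with very short segments, is not settled here.
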